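\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\title{Implicit Bias of Spectral Neural Networks\\ via a Cubic Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on an overparameterized model often selects a solution of
small norm, although the loss contains no penalty. Chu, Dong, Ghosh, Lam
and Mukherjee proved such an \emph{implicit bias} for Spectral Neural
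Networks in matrix sensing with aligned measurements: the loss decays
exponentially, the parameters converge, and the learned matrix approaches
the set of nuclear norm minimizers as the initialization shrinks. We give
a simpler proof of this result under the same hypotheses. Using only the
monotonicity of the activation and two first integrals of the flow, we
bound the excess nuclear norm by a cubic polynomial in the outer weight,
with negative leading coefficient. Since the excess is nonnegative, this
one inequality bounds both the weight and the excess. The resulting error
estimate is explicit and does not involve the conditioning of the
measurements.
\end{abstract}

\section{Introduction}

A network with more parameters than data can fit its training set in many
ways, so any account of generalization has to say which fit is found by
the optimizer. This preference is known as \emph{implicit bias}
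\cite{NTS}. Matrix sensing is a setting where it can be described
precisely. For commuting measurements and vanishing initialization,
\cite{GWBNS} showed that factorized gradient flow, if it reaches zero
loss, minimizes the nuclear norm, and \cite{ACHL} extended this to deeper
factorizations. For general measurements, a description by norms can fail
\cite{RC}.

The commuting case is closely related to diagonal linear networks. There,
\cite{WGL} identified the limit of the flow as the minimizer of a convex
potential that approximates the $\ell_1$ norm. A Bregman divergence was
used in \cite{CMR} to prove convergence together with an error bound.
The underlying correspondence with mirror flow was developed for commuting
parameterizations in \cite{LWLA} and for entrywise ones in \cite{CMS}.
A trainable weight shared by all coordinates can be treated by a change
of time, an idea of \cite{AMN}. A convergence theory for such time-warped
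flows, under a coercivity assumption, is given in \cite{VMRV}.

In the non-linear setting, Chu, Dong, Ghosh, Lam and Mukherjee \cite{CDGLM}
introduced the Spectral Neural Network (SNN), a trainable linear
combination of matrix products with an activation applied to their
singular values. Their main result \cite[Theorems 3.2 and 3.3]{CDGLM}
establishes convergence and nuclear norm bias for aligned measurements.
Their proof, the only one we know of, first confines the trajectories to a
compact set that is independent of the initialization scale. It bounds the
measured part of the output, then the whole output by a pairing argument
at a maximal coordinate, then the pre-activations, and then the outer
weights. On this compact set it constructs a normalized dual certificate
and estimates its defect.

In this paper, we replace the pairing argument, the bound on the outer
weights and the certificate estimate by one inequality
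(Lemma~\ref{lem:cubic}). If $a$ is the outer weight and $\eps$ the
initialization scale, it has the form
\[
 0\ \le\ \rho_\eps\cdot(\text{excess nuclear norm})
 \ \le\ c_1a+c_2a^2-c_3a^3,
 \qquad \rho_\eps\gtrsim\log(1/\eps).
\]
Its proof is a few lines long and needs no prior bound on the trajectory.
The cubic is nonnegative, which bounds $a$, and it is bounded above, which
gives the implicit bias. Compactness is needed only afterwards, for a fixed
$\eps$, to show that the flow converges. The diagonal reduction and the
first integrals from which we start (Lemmas~\ref{lem:aligned}
and~\ref{lem:integrals}) are due to \cite{CDGLM}. We prove them again, so
that no result of that paper is assumed.

\section{Matrix Sensing with Spectral Activations}

\subsection{The sensing problem}

We write $\langle X,Y\rangle=\Tr(X^\top Y)$, and $\|\cdot\|_F$,
$\|\cdot\|_{\op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear
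norms. Scalar functions act on vectors entrywise, and $\odot$ is the
entrywise product. Fix $X^\star,A_1,\dots,A_m\in\R^{d_1\times d_2}$, put
$n=\min\{d_1,d_2\}$ and $y_i=\langle A_i,X^\star\rangle$, and let
\[
 \cA(X)=\frac1{\sqrt m}\bigl(\langle A_i,X\rangle\bigr)_{i=1}^m,
 \qquad
 \ell(X)=\frac12\|\cA(X-X^\star)\|_2^2 .
\]
The least nuclear norm compatible with the measurements of $X$ is
\[
 N(X)=\min\{\|Y\|_*:\ \cA(Y)=\cA(X)\},
\]
and we call $\|X\|_*-N(X)\ge0$ the \emph{excess nuclear norm} of $X$.
The quantity $N(X)$ is a norm of the vector $\cA(X)$, namely the quotient
norm on the range of $\cA$. Hence $N$ is continuous, and bounded on each
sublevel set of $\ell$. Replacing $X$ by a minimizer $Y$ and using
$\langle Z,Y\rangle\le\|Z\|_{\op}\|Y\|_*$, we also have
\begin{equation}\label{eq:duality}
 \langle Z,X\rangle\le\|Z\|_{\op}\,N(X)
 \qquad\text{for } Z\in\spn\{A_1,\dots,A_m\}.
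\end{equation}

\subsection{The network and its gradient flow}

Throughout, as in \cite{CDGLM}, the activation $\gamma:\R\to\R$ is odd and
real analytic, with $\gamma'>0$ everywhere and $\gamma'(0)=1$. For a
singular value decomposition $W=\sum_{j=1}^n\sigma_j\phi_j\psi_j^\top$, let
$\Gamma(W)=\sum_{j=1}^n\gamma(\sigma_j)\phi_j\psi_j^\top$. An SNN of width
$K$ has parameters $\theta=(\alpha_k,U_k,V_k)_{k=1}^K$, where
$\alpha_k\in\R$, $U_k\in\R^{d_1\times d}$, $V_k\in\R^{d_2\times d}$ and
$d\ge n$. Its output, loss and training dynamics are
\begin{equation}\label{eq:flow}
 X(\theta)=\sum_{k=1}^K\alpha_k\Gamma(U_kV_k^\top),
 \qquad L(\theta)=\ell(X(\theta)),
 \qquad \dot\theta=-\nabla L(\theta).
\end{equation}
We need the following standard fact. For the dilation used in its proof,
see for example \cite{ABF}.

\begin{lemma}\label{lem:smooth}
The map $\Gamma$ is smooth, and each differential $D\Gamma(W)$ is
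self-adjoint.
\end{lemma}

\begin{proof}
The symmetric matrix
$\widehat W=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$
has eigenvectors $(\phi_j,\pm\psi_j)$ with eigenvalues $\pm\sigma_j$, and
vanishes on their orthogonal complement. By oddness of $\gamma$ and
Cauchy's formula, for $\|W\|_{\op}<r$,
\[
 \widehat{\Gamma(W)}=\gamma(\widehat W)
 =\frac1{2\pi i}\oint\gamma(\zeta)\,G_\zeta\,d\zeta,
 \qquad G_\zeta=(\zeta I-\widehat W)^{-1},
\]
where the contour is a thin rectangle around $[-r,r]$. So $\Gamma$ is
smooth, and
$2\langle E',D\Gamma(W)[E]\rangle=\frac1{2\pi i}\oint\gamma(\zeta)
\Tr(\widehat{E'}G_\zeta\widehat EG_\zeta)\,d\zeta$
is symmetric in $E$ and $E'$.
\end{proof}

Thus \eqref{eq:flow} has a unique maximal solution on an interval $[0,T)$,
and $T=\infty$ if this solution is bounded. We write $X(t)$ and $L(t)$ for
the output and the loss along it. Note that
$\dot L=-\|\dot\theta\|^2\le0$.

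\section{Analysis of the Aligned Dynamics}

We now impose the hypotheses of \cite{CDGLM}. Let
$\Phi\in\R^{d_1\times n}$, $\Psi\in\R^{d_2\times n}$ and
$R_1,\dots,R_K\in\R^{d\times n}$ have orthonormal columns, and write
$\Delta(w)=\Phi\diag(w)\Psi^\top$ for $w\in\R^n$. We assume that, for some
$b_i\in\R^n$ and $\eps>0$,
\begin{equation}\label{eq:hyp}
 A_i=\Delta(b_i),\qquad
 \alpha_k(0)=1,\qquad U_k(0)=\eps\,\Phi R_k^\top,\qquad V_k(0)=0
\end{equation}
for all $i$ and $k$. Nothing is assumed about $X^\star$. The map $\Delta$
preserves inner products and satisfies $\|\Delta(w)\|_*=\|w\|_1$ and
$\|\Delta(w)\|_{\op}=\|w\|_\infty$. Since $\gamma$ is odd,
$\Gamma(\Delta(w))=\Delta(\gamma(w))$.

\begin{lemma}\label{lem:aligned}
Under \eqref{eq:hyp}, there are $a(t)\in\R$ and $u(t),v(t)\in\R^n$ such
that, on $[0,T)$ and for every $k$,
\begin{equation}\label{eq:ansatz}
 \alpha_k=a,\qquad U_k=\Phi\diag(u)R_k^\top,\qquad
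 V_k=\Psi\diag(v)R_k^\top .
\end{equation}
Put $z=u\odot v$, $x=Ka\gamma(z)$ and
$\xi=\frac1m\sum_i(y_i-b_i^\top x)b_i$. Then $X=\Delta(x)$,
$\nabla\ell(X)=-\Delta(\xi)$, and
\begin{equation}\label{eq:ode}
 \dot a=\langle\gamma(z),\xi\rangle,\qquad
 \dot u_j=a\gamma'(z_j)\xi_j\,v_j,\qquad
 \dot v_j=a\gamma'(z_j)\xi_j\,u_j .
\end{equation}
\end{lemma}

\begin{proof}
The points \eqref{eq:ansatz} form a linear subspace containing $\theta(0)$.
At such a point $U_kV_k^\top=\Delta(z)$, so $X=\Delta(x)$ and
$\nabla\ell(X)=-\Delta(\xi)$. By Lemma~\ref{lem:smooth},
\[
 S:=D\Gamma(\Delta(z))^*[\Delta(\xi)]
 =\frac{d}{d\tau}\Big|_{\tau=0}\Gamma(\Delta(z+\tau\xi))
 =\Delta(\gamma'(z)\odot\xi).
\]
By the chain rule, the $k$th block of $-\nabla L$ is
$(\langle\gamma(z),\xi\rangle,\ aSV_k,\ aS^\top U_k)$. This again has the
form \eqref{eq:ansatz}, with the right-hand sides of \eqref{eq:ode} as
coordinates. The vector field is therefore tangent to the subspace, and by
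uniqueness the flow stays in it.
\end{proof}

To integrate \eqref{eq:ode}, we use two functions from \cite{CDGLM}, whose
dependence on $\eps$ we suppress:
\[
 Q(s)=\int_0^s\frac{dr}{\gamma'(r)\sqrt{\eps^4+4r^2}},
 \qquad
 F(s)=2\int_0^s\gamma(r)Q'(r)\,dr .
\]
Here $Q$ is odd and increasing, while $F(-s)=F(s)\ge0$.

\begin{lemma}\label{lem:integrals}
Under \eqref{eq:hyp}, on $[0,T)$ we have $u_j^2-v_j^2=\eps^2$ and
\begin{equation}\label{eq:integrals}
 q:=Q(z)\in\spn\{b_1,\dots,b_m\},\qquad
 a^2=1+\sum_{j=1}^nF(z_j),\qquad a\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $u_j^2-v_j^2$ keeps its initial value $\eps^2$, so
$u_j^2+v_j^2=(\eps^4+4z_j^2)^{1/2}$. The equation
$\dot z_j=a\gamma'(z_j)\xi_j(u_j^2+v_j^2)$ then reads $\dot q=a\xi$, and
$\xi$ lies in the span of the $b_i$. Moreover,
$\frac d{dt}\sum_jF(z_j)=2\langle\gamma(z),\dot q\rangle=2a\dot a$.
Integrate both identities from $z(0)=0$ and $a(0)=1$. Finally, $a^2\ge1$
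and continuity give $a\ge1$.
\end{proof}

We come to the key step, in which each $|z_j|$ is compared with the fixed
level $1$. Set
\[
 \rho_\eps=Q(1)>0,\qquad
 \kappa=1+n\int_0^1\frac{\gamma(s)}{s\gamma'(s)}\,ds .
\]
The constant $\kappa$ is independent of $\eps$, and it is finite because
the integrand tends to $1$ at $0$. Since $\sqrt{\eps^4+4s^2}\ge2s$, we have
$1+nF(1)\le\kappa$.

\begin{lemma}\label{lem:cubic}
Under \eqref{eq:hyp}, at every time in $[0,T)$,
\begin{equation}\label{eq:cubic}
 0\le\frac{2\rho_\eps}{K}\bigl(\|X\|_*-N(X)\bigr)
 \le\kappa a+\beta a^2-a^3,
 \qquad\text{where }\beta=\frac{N(X)}{K\gamma(1)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:bounds}
 a\le\sqrt\kappa+\beta,\qquad
 \|X\|_*\le N(X)+\frac{K}{2\rho_\eps}\bigl(\sqrt\kappa+\beta\bigr)^3 .
\end{equation}
\end{lemma}

\begin{proof}
Since $F'=2\gamma Q'$, with $\gamma$ increasing and $Q'>0$, we have, for
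$s$ on either side of $1$,
\[
 2\gamma(1)\bigl(Q(s)-\rho_\eps\bigr)\ \le\ F(s)-F(1)\ \le\
 2\gamma(s)\bigl(Q(s)-\rho_\eps\bigr).
\]
Take $s=|z_j|$. As $F(z_j)-F(1)\le a^2$, the left inequality gives
$2\|q\|_\infty\le2\rho_\eps+a^2/\gamma(1)$. Multiply the right inequality
by $Ka$ and sum over $j$, noting that $|q_j||x_j|=q_jx_j$. Using
\eqref{eq:integrals}, and then \eqref{eq:duality} with $Z=\Delta(q)$, we get
\begin{align*}
 Ka(a^2-\kappa)+2\rho_\eps\|x\|_1
 &\le2\langle q,x\rangle
 \le2\|q\|_\infty N(X)\\
 &\le2\rho_\eps N(X)+K\beta a^2 .
\end{align*}
This is \eqref{eq:cubic}, because $\|x\|_1=\|X\|_*\ge N(X)$.

In particular $a(a-\beta)\le\kappa$, so $a\le M:=\sqrt\kappa+\beta$. The
right side of \eqref{eq:cubic} is then at most
$\kappa M+\beta M^2\le M^3$, which proves \eqref{eq:bounds}.
\end{proof}

The excess nuclear norm is now controlled along the whole trajectory. We
next check that the trajectory has a limit which fits the data.

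\begin{theorem}\label{thm:convergence}
Under \eqref{eq:hyp}, for every $\eps>0$, the gradient flow exists for all
$t\ge0$, the loss decays exponentially, and $\theta(t)$ converges. In
particular, $X_\infty^\eps=\lim_{t\to\infty}X(t)$ exists and
$\ell(X_\infty^\eps)=0$.
\end{theorem}

\begin{proof}
The loss does not increase, so $N(X(t))$ is bounded on $[0,T)$. By
\eqref{eq:bounds}, so are $a$ and $\|X\|_*$, and by \eqref{eq:integrals},
so is $(\gamma+F)(|z_j|)\le\|X\|_*+a^2$. For $s\ge1$, the AM--GM inequality
gives
\begin{equation}\label{eq:growth}
 \gamma'(s)+F'(s)\ge2\sqrt{\gamma'(s)F'(s)}
 \ge\frac{2\sqrt{2\gamma(1)}}{(\eps^4+4s^2)^{1/4}},
\end{equation}
so $(\gamma+F)(s)\to\infty$ as $s\to\infty$. Hence $z_j$ and
$u_j^2+v_j^2=(\eps^4+4z_j^2)^{1/2}$ are bounded. Thus $\theta$ is bounded,
$T=\infty$, and $\gamma'(z_j(t))\ge\delta$ for some $\delta>0$ and all
$j,t$.

If $\cA=0$, the flow is stationary with zero loss. Otherwise, let $\lambda$
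and $\Lambda$ be the least and greatest positive eigenvalues of $\cA^*\cA$.
From $\|\xi\|_2=\|\cA^*\cA(X-X^\star)\|_F$ we get
$2\lambda L\le\|\xi\|_2^2\le2\Lambda L$. Since $a\ge1$ and
$u_j^2\ge\eps^2$, \eqref{eq:ode} yields
\[
 -\dot L=\|\dot\theta\|^2\ge K\|\dot v\|_2^2
 \ge K\eps^2\delta^2\|\xi\|_2^2\ge2K\eps^2\delta^2\lambda\,L .
\]
So $L$ and $\xi$ decay exponentially. By \eqref{eq:ode} and the boundedness
of $\theta$, so does $\dot\theta$. Therefore $\theta(t)$ converges, and its
limit has zero loss.
\end{proof}

The implicit bias theorem follows by passing to the limit in
Lemma~\ref{lem:cubic}.

\begin{theorem}\label{thm:bias}
Under \eqref{eq:hyp}, let $N^\star=N(X^\star)$ be the optimal value of
\begin{equation}\label{eq:nuclear}
 \min_{Y\in\R^{d_1\times d_2}}\|Y\|_*
 \quad\text{subject to}\quad\langle A_i,Y\rangle=y_i\quad(1\le i\le m).
\end{equation}
For $0<\eps\le1$,
\begin{equation}\label{eq:rate}
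 \|X_\infty^\eps\|_*\le N^\star+
 \frac{K\max_{[0,1]}\gamma'}{2\log(2/\eps)}
 \left(\sqrt\kappa+\frac{N^\star}{K\gamma(1)}\right)^3 .
\end{equation}
In particular, the family $(X_\infty^\eps)_{0<\eps\le1}$ is bounded, and
each of its accumulation points as $\eps\to0$ solves \eqref{eq:nuclear}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:convergence}, $X_\infty^\eps$ is feasible for
\eqref{eq:nuclear}, so $N(X(t))\to N^\star$. Letting $t\to\infty$ in
\eqref{eq:bounds} gives \eqref{eq:rate}, because
\[
 \rho_\eps\max_{[0,1]}\gamma'
 \ge\int_0^1\frac{ds}{\sqrt{\eps^4+4s^2}}
 =\frac12\operatorname{arsinh}\frac2{\eps^2}\ge\log\frac2\eps .
\]
An accumulation point as $\eps\to0$ is feasible, and by \eqref{eq:rate} its
nuclear norm is at most $N^\star$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:convergence} borrows two ideas. The estimate
\eqref{eq:growth} is an additive form of a Cauchy--Schwarz step in
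\cite[Lemma 3.2]{CDGLM}, and the decay of the loss comes, as it does in
that paper, from Polyak's gradient dominance argument \cite{Polyak}.
Parameter bounds that are uniform in $0<\eps\le1$ were not needed, but
they follow as well. Indeed, $L(0)=\ell(0)$ does not depend on $\eps$,
while $\rho_\eps$ and the right side of \eqref{eq:growth} only increase as
$\eps$ decreases. So one $\delta$ serves all $\eps\le1$, and we recover the
decay rate of order $\eps^2$ obtained in \cite{CDGLM}.
\end{remark}

\begin{remark}
The cubic can be explained as follows. By \eqref{eq:integrals}, $a$ is a
function of $q$, with $\partial a/\partial q_j=\gamma(z_j)/a$. Hence
$x=\nabla_q(Ka^3/3)$, and $\dot q=a\xi$ is a time-warped mirror flow in the
sense of \cite{AMN,VMRV}, with dual potential $Ka^3/3$.
Lemma~\ref{lem:cubic} thus plays the role of the comparison between the
mirror potential and the $\ell_1$ norm in \cite{WGL,CMR}, which suggested
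it. The proofs above do not use this interpretation.
\end{remark}

\section{Summary and further directions}

Theorems~\ref{thm:convergence} and~\ref{thm:bias} contain
\cite[Theorems 3.2 and 3.3]{CDGLM}, for every width and every admissible
activation, bounded or not. The new ingredient is the cubic inequality
\eqref{eq:cubic}, which gives the a priori bounds and the near-optimality
in a single step. It also makes the error explicit. The constant in
\cite{CDGLM} depends on $\gamma$ over an interval chosen in terms of the
labels and the eigenvalue $\lambda$. The one in \eqref{eq:rate} depends
only on $K$, $n$, $N^\star$ and the restriction of $\gamma$ to $[0,1]$.

Both proofs use the identical initialization of the neurons, which leaves
a single outer weight $a$ and a single dual vector $q$. It would be
interesting to find a counterpart of \eqref{eq:cubic} for unequal
initializations, and for gradient descent, where the first integrals are
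no longer exact.

\end{document}
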